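# Costly Persuasion by a Partially Informed Sender: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang (2024) studies persuasion with a binary state, a binary action, and log-likelihood ratio costs of experiments. The sender has one of finitely many private signals, none of which would convince the receiver by itself. His main result is that the pure-strategy D1 equilibria are governed by a threshold on the cost of good news. Up to the threshold, the outcome is unique, and all types who experiment separate. Above it, single-crossing fails, and types may pool on an experiment that is less informative than an uninformed sender's. We give a short, self-contained proof of this result, including the exact characterizations of separating, pooling, and uninformative equilibria. The proof follows one quantity along an indifference curve: the slope of the sender's payoff in her prior.

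JEL Codes: C72, D82, D83

## 1. Introduction

Those who commission public tests often know something about what is being tested. A manufacturer seeking certification has run its own trials, and a founder arranging an audit has seen the books. The design of the test is then a signal, and the audience learns from the design as well as from the result.

Does the audience end up better informed? Jiang (2024) shows that the answer depends on how experiments are priced. In his model, the state and the action are binary, experiments have log-likelihood ratio costs, and no sender type is optimistic enough to convince the receiver without evidence. If good news is not too expensive relative to bad news, the D1 criterion selects one pure-strategy outcome. Each type then provides at least as much information as she would if her type were public. Otherwise, single-crossing fails. Whenever pooling survives D1 in that case, some pooling equilibrium provides less information than an uninformed sender would.

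We prove this result by a shorter route. The sender's payoff from a persuasive experiment is affine in her prior; call its slope $S$. If one type is indifferent between two experiments, all lower types dislike the one with the larger slope. So D1 requires each type's experiment to maximize $S$ on the part of her indifference curve that would be persuasive if her type were known. Along such a curve, $S$ either always rises, or it rises, falls, and rises again. In the first case, types separate. In the second, they can share an informative experiment only at the local maximum of $S$. Whether that maximum is global on the relevant arc is decided by the sign of a concave function minus a convex function.

Jiang states the main result as a series of propositions. We prove all of them under his assumptions.

| Result | Jiang (2024) | This paper |
|---|---|---|
| Cost threshold and tangency loci | Propositions 1, 2 | Proposition 2 |
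| Pooling equilibria | Lemmas 3, 4; Proposition 5 | Lemmas 4, 6; Proposition 7 |
| Uninformative equilibria | Proposition 6 | Proposition 8 |
| Separating equilibrium | Proposition 7; Corollary 8 | Proposition 9 |
| Blackwell comparisons | Proposition 9 | Proposition 10 |
| A single interval of pooling types | Section 5.1 | Proposition 11 |

We do not revisit his extensions to more precise private signals, limiting cases, sequential sampling, and entropy costs.

*1.1. Related literature.* The model builds on Kamenica and Gentzkow (2011). Gentzkow and Kamenica (2014) add a cost of experiments, and Hedlund (2017) adds a partially informed sender. Pomatto, Strack, and Tamuz (2023) axiomatize the cost function. The D1 criterion is from Banks and Sobel (1987) and Cho and Kreps (1987).

The closest work is Jiang (2024), whose proof is the only earlier one we know. The results in the table are his. So are several ingredients that we derive again: the functions $\Delta$, $m$, and $n$ below, the distinction between nearby and large deviations, and the idea of testing large deviations where an indifference curve leaves the persuasive region. Section 5.3 lists the steps that we replace.

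The recursive construction of a separating outcome goes back to Riley (1979), and Cho and Sobel (1990) show that D1 selects such outcomes in monotonic games. Ranking signals by how steeply payoffs depend on the type is familiar from security design (Nachman and Noe, 1994; DeMarzo, Kremer, and Skrzypacz, 2005). Tangency loci are central to the study of double-crossing preferences by Chen, Ishida, and Suen (2022), and to screening without single-crossing (Araujo, Parra, and Vieira, 2026). Our benchmark calculation is an instance of the locally invariant posteriors of Caplin, Dean, and Leahy (2022). No result from these papers is assumed.

Section 2 sets out the model. Section 3 studies indifference curves and deviations. Section 4 characterizes equilibria. Section 5 treats partial pooling and the existence of pooling, and compares the two proofs. Proofs are collected in the Appendix.

## 2. The Model

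The state is good or bad. A sender (she) privately observes a type $\theta\in\{1,\dots,N\}$, where $N\ge2$ and each type has positive probability. Type $\theta$ assigns probability $\mu_\theta$ to the good state, and the receiver (he) has prior $\mu_0=\mathbb E[\mu_\theta]$. He takes the high action if and only if his posterior is at least $\bar\beta$. Throughout,
$$0<\mu_1<\dots<\mu_N<\bar\beta<1.$$

*2.1. Strategies and beliefs.* The sender publicly chooses an experiment $\pi=(p,q)$ with $1\ge p\ge q\ge0$. Whatever her type, it produces a good outcome with probability $p$ in the good state and $q$ in the bad state. Experiments with $p=q$ are identified with one *uninformative experiment* $\mathbf o$. An experiment is Blackwell more informative than another if both $q/p$ and $(1-p)/(1-q)$ are weakly smaller.

On seeing $\pi$, the receiver forms a belief about the type, and hence an interim belief $\beta\in[\mu_1,\mu_N]$ about the state. A bad outcome never induces the high action. A good outcome does so if and only if
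$$z(\pi):=\frac qp\le \mathbf Q(\beta):=\frac{\beta}{1-\beta}\cdot\frac{1-\bar\beta}{\bar\beta}.$$
We then call $\pi$ *persuasive at* $\beta$. Write $Q_\theta=\mathbf Q(\mu_\theta)<1$ for $\theta=0,\dots,N$.

*2.2. Cost of experiments and the sender's payoff.* The sender earns 1 from the high action and 0 otherwise. With prior $\mu$, she pays
$$\mu C_g\,\mathrm{KL}(p\|q)+(1-\mu)C_b\,\mathrm{KL}(q\|p),\qquad \mathrm{KL}(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q},$$
where $C_g,C_b>0$ are the costs of good and bad news. By Bayes' rule, this is the expected reduction of $[C_g\mu-C_b(1-\mu)]\ln\frac{1-\mu}{\mu}$, which is Jiang's definition. Informative experiments outside $\Pi^\circ=\{0<q<p<1\}$ have infinite cost, and we ignore them.

If $\pi\in\Pi^\circ$ is persuasive, the sender's payoff is
$$f(\pi,\mu)=\mu X(\pi)+(1-\mu)Y(\pi)=Y(\pi)+\mu S(\pi),\tag{1}$$
where
$$X=p-C_g\mathrm{KL}(p\|q),\qquad Y=q-C_b\mathrm{KL}(q\|p),\qquad S=X-Y.$$
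We set $X=Y=S=0$ at $\mathbf o$, and write $f_\theta=f(\cdot,\mu_\theta)$.

Let $V_\theta$ be the supremum of $f_\theta$ over experiments that are persuasive at $\mu_\theta$. Let $\pi^{si}(\mu)$ be the sender's optimal experiment when both players have prior $\mu$ and there is no private information. Lemma A.1 shows that it exists and is unique.

*2.3. Equilibrium.* An equilibrium is a perfect Bayesian equilibrium in pure strategies. Its *outcome* is the profile $(\pi_\theta)$, and $v_\theta$ is the payoff of type $\theta$. An experiment is *shared* if at least two types choose it. An equilibrium is *separating* if no experiment is shared, *pooling* if all types choose the same informative experiment, and *uninformative* if all choose $\mathbf o$.

*2.4. The D1 criterion.* For an off-path experiment $\pi$, let $D_\theta(\pi)$ be the set of interim beliefs at which $\pi$ gives type $\theta$ more than $v_\theta$. Let $D^0_\theta(\pi)$ be the set at which it gives her at least $v_\theta$. D1 requires the receiver to put probability zero on every type $i$ such that $D_i^0(\pi)\subsetneq D_j(\pi)$ for some $j$. A *D1 outcome* is the outcome of an equilibrium with this property.

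Call a profile *admissible* if each informative experiment in it is persuasive at the belief given by Bayes' rule, and $v_\theta:=f_\theta(\pi_\theta)\ge\max\{0,f_\theta(\pi_j)\}$ for all $\theta,j$. The following lemma removes off-path beliefs from the rest of the analysis.

**Lemma 1.** *A profile is a D1 outcome if and only if it is admissible and there is no type $k$ and experiment $\pi\in\Pi^\circ$ with*
$$z(\pi)\le Q_k,\qquad f_k(\pi)>v_k,\qquad f_i(\pi)\le v_i\ \text{ for all }i<k.\tag{2}$$

## 3. The Single-Crossing Property

*3.1. Marginal rate of substitution and single-crossing.* Let $MRS(\pi|\mu)=-\partial_pf/\partial_qf$. *Single-crossing* holds if $\partial_\mu MRS\le0$ throughout $\Pi^\circ$. The sign of this derivative depends only on the log odds ratio
$$L(\pi)=\ln\frac{p(1-q)}{q(1-p)}>0.$$

**Proposition 2.** *There is a smooth, increasing, concave function $\hat K$, with $\hat K(C_b)>C_b$ and $\lim_{C_b\downarrow0}\hat K'(C_b)=\infty$, such that single-crossing holds if and only if $C_g\le\hat K(C_b)$.*

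*If $C_g>\hat K(C_b)$, there are constants $0<\hat L<\check L$ such that $\partial_\mu MRS$ is positive for $L\in(\hat L,\check L)$, zero at $\hat L$ and $\check L$, and negative otherwise. The loci $L=\hat L$ and $L=\check L$ are graphs $p=\hat{\mathbf p}(q)$ and $p=\check{\mathbf p}(q)$, with $q<\hat{\mathbf p}(q)<\check{\mathbf p}(q)<1$. Raising $C_g$ or lowering $C_b$ decreases $\hat{\mathbf p}$ and increases $\check{\mathbf p}$.*

We write $\hat\Pi=\{(\hat{\mathbf p}(q),q):0<q<1\}$ for the first locus.

*3.2. Indifference curves.* Indifference curves are always traversed in the direction of increasing $p$.

**Lemma 3.** *For each type $\theta$ and each $v\in[0,1)$, the set $\{\pi\in\Pi^\circ:f_\theta(\pi)=v\}$ is the graph of a smooth function of $p\in(v,1)$.*

*(i) If $C_g\le\hat K(C_b)$, then $S$ is positive and strictly increasing along this curve.*

*(ii) If $C_g>\hat K(C_b)$, then $L$ is strictly increasing along the curve from any point with $L\ge\hat L$ onward. The slope $S$ strictly increases while $L<\hat L$, strictly decreases while $\hat L<L<\check L$, and strictly increases while $L>\check L$.*

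*3.3. Nearby deviations.* A type can distinguish herself from all lower types by moving along her indifference curve to a larger slope.

**Lemma 4.** *In a D1 equilibrium, let $\pi$ be an on-path experiment with $f_k(\pi)=v_k$. Then*
$$S(\pi')\le S(\pi)\quad\text{for all }\pi'\in\Pi^\circ\text{ with }f_k(\pi')=f_k(\pi)\text{ and }z(\pi')<Q_k.\tag{3}$$
*If, in addition, $\pi$ is informative and $z(\pi)<Q_k$, then $C_g>\hat K(C_b)$ and $\pi\in\hat\Pi$. This last conclusion holds for every shared informative experiment.*

*3.4. Large deviations.* Following Jiang, call $\pi$ *robust to large deviations* if every $\pi'$ that is persuasive at $\mu_N$ and has $f_N(\pi')>f_N(\pi)$ also has $f_\theta(\pi')>f_\theta(\pi)$ for all $\theta$.

**Lemma 5.** *An experiment $\pi\in\Pi^\circ\cup\{\mathbf o\}$ is robust to large deviations if and only if (3) holds with $k=N$. The profile in which all types choose $\pi$ is a D1 outcome if and only if it is admissible, $f_1(\pi)\ge V_1$, and $\pi$ is robust to large deviations.*

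**Lemma 6.** *Let $C_g>\hat K(C_b)$. There is $\hat q\ge0$, depending on the priors only through $\mu_N$, such that an experiment $(\hat{\mathbf p}(q),q)$ that is persuasive at $\mu_N$ is robust to large deviations if and only if $q\ge\hat q$.*

## 4. Pooling and Separating Equilibria

*4.1. Pooling equilibria.* Lemmas 4–6 combine into the following characterization.

**Proposition 7.** *Let $C_g>\hat K(C_b)$. Pooling on $\pi=(p,q)$ is a D1 outcome if and only if*
$$\text{(i) } q/p\le Q_0,\qquad \text{(ii) } f_1(\pi)\ge V_1,\qquad\text{(iii) } p=\hat{\mathbf p}(q),\qquad\text{(iv) } q\ge\hat q.$$

*4.2. Uninformative equilibria.* Lemma 5 also applies when nobody experiments.

**Proposition 8.** *Let $C_g>\hat K(C_b)$. There is $\bar\mu\in(0,\bar\beta)$, independent of the priors, such that an uninformative D1 equilibrium exists if and only if $V_1=0$ and $\mu_N\le\bar\mu$. If $V_N=0$, the uninformative outcome is the unique D1 outcome.*

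*4.3. Separating equilibrium under single-crossing.* When $S$ always rises, each type who experiments moves along her indifference curve until she is only just persuasive.

**Proposition 9.** *Let $C_g\le\hat K(C_b)$. There is a unique D1 outcome $(\pi^\star_\theta)$, with payoffs $(v^\star_\theta)$.*

*(i) The types with $V_\theta=0$ form a possibly empty initial segment, and they choose $\mathbf o$.*

*(ii) Each type with $V_\theta>0$ chooses an informative experiment $\pi_\theta^\star=(p_\theta,Q_\theta p_\theta)$.*

*(iii) We have $v_1^\star=V_1$. If $\theta\ge2$ and $V_\theta>0$, then $p_\theta$ is the unique solution of*
$$\max_p f_\theta(p,Q_\theta p)\quad\text{subject to}\quad f_{\theta-1}(p,Q_\theta p)\le v^\star_{\theta-1}.$$

*No separating equilibrium gives any type $\theta$ more than $v_\theta^\star$.*

*4.4. Implications of the sender's private information.* The two cost regimes move informativeness in opposite directions.

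**Proposition 10.** *If $C_g\le\hat K(C_b)$, each $\pi^\star_\theta$ either equals $\pi^{si}(\mu_\theta)$ or is strictly Blackwell more informative. If $C_g>\hat K(C_b)$ and D1 pooling outcomes exist, they form an interval in $\hat\Pi$. Its last point has $z=Q_0$ and is strictly Blackwell less informative than $\pi^{si}(\mu_0)$.*

## 5. Discussions

*5.1. Partial pooling equilibria.* Lemma 4 also restricts equilibria in which only some types pool.

**Proposition 11.** *Let $C_g>\hat K(C_b)$. In a D1 equilibrium, at most one experiment is shared, and the types who choose it are consecutive.*

*5.2. Existence of pooling equilibria.* The second half of Proposition 10 is conditional on existence. We add that, whenever single-crossing fails, the condition is met for suitable priors. Nothing above relies on this addition.

**Proposition 12.** *Let $C_g>\hat K(C_b)$. Fix $\mu_N$ with $Q_N>e^{-\hat L}$, and fix $\mu_1$ small enough that $V_1=0$. If $\mu_0$ is sufficiently close to $\mu_N$, there is a continuum of D1 pooling outcomes.*

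*5.3. Comparison with the original proof.* The savings come from five replacements.

| Step | Jiang (2024) | This paper |
|---|---|---|
| Threshold $\hat K$ | Envelope argument, verification of a formula, third-derivative estimate | Concavity in $L$ and one power series |
| Off-path beliefs and participation | Separate arguments for each kind of equilibrium | Lemma 1 |
| Cutoff $\hat q$ | Cross-partial derivative of an implicitly defined intersection | A concave function minus a convex function |
| Cutoff $\bar\mu$ | Existence, uniqueness, and transversality of an intersection of two zero-payoff curves | An infimum |
| Separation | Compactness argument with an auxiliary belief | One move along an indifference curve |

Two delicate points also disappear. At $C_g=\hat K(C_b)$, marginal rates of substitution coincide on a locus, so comparing them does not by itself exclude pooling. Lemma 3(i) covers this case. Also, the original proof of the cutoff $\hat q$ uses monotonicity of $n/m$ to compare points on opposite sides of a zero of $m$, which needs a further argument. We use this ratio only where $m<0$.

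## 6. Conclusions

In Jiang's binary model, D1 reduces to one inequality test for each type, and that test compares the slopes of affine payoffs. The cost function enters through the behavior of the slope along indifference curves. A monotone slope forces the types who experiment to separate, while an interior local maximum leaves room for pooling.

## Appendix A. Auxiliary Results and Proofs

### A.1. Results relating to the symmetric information benchmark

Put $a=1/C_g$ and $b=1/C_b$. Differentiation gives
$$X_p=C_g(a-L),\quad X_q=C_g\frac{p-q}{q(1-q)},\quad Y_p=-C_b\frac{p-q}{p(1-p)},\quad Y_q=C_b(L+b).\tag{A.1}$$
Thus *lowering $q$* at fixed $p$ lowers $z$, $X$, $Y$, and every $f_\theta$, and $f_\theta\to-\infty$ as $q\downarrow0$. Also,
$$1-e^{-L}=\frac{p-q}{p(1-q)},\qquad e^L-1=\frac{p-q}{q(1-p)}.\tag{A.2}$$

Let $\varphi(t)=e^t-1-t$, and define
$$m(L)=a-\varphi(-L),\qquad n(L)=b-\varphi(L).$$
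On $[0,\infty)$, both functions decrease strictly from a positive value to $-\infty$. Denote their zeros by $L_a$ and $L_b$. Let $L^{si}$ be the zero of $\bar\beta C_gm+(1-\bar\beta)C_bn$.

Consider a *ray* $q=zp$ with $z\in(0,1)$ fixed. As $p$ rises from 0 to 1, the experiment becomes strictly more informative, and $L$ rises from $\ln(1/z)$ to $\infty$. By (A.1) and (A.2),
$$\frac{dX}{dp}=C_g\,m(L),\qquad \frac{dY}{dp}=zC_b\,n(L).\tag{A.3}$$
Hence $X$, $Y$, and $f$ are strictly concave along the ray. They tend to 0 as $p\downarrow0$. As $p\uparrow1$, we have $X\to1+C_g\ln z$ and $Y\to-\infty$.

**Lemma A.1.** *Let $0<\mu<\bar\beta$. If $\mathbf Q(\mu)>e^{-L^{si}}$, then $\pi^{si}(\mu)$ is the point with $z=\mathbf Q(\mu)$ and $L=L^{si}$, and its payoff is positive. Otherwise, every experiment persuasive at $\mu$ has negative payoff, the supremum of these payoffs is zero, and $\pi^{si}(\mu)=\mathbf o$.*

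*Proof.* Since $f$ strictly increases in $q$, only the ray $z=\mathbf Q(\mu)$ matters. On it, (A.3) gives $df/dp=(\mu/\bar\beta)[\bar\beta C_gm(L)+(1-\bar\beta)C_bn(L)]$, which has the sign of $L^{si}-L$. ∎

When $V_k>0$, let $T_k$ be the part of the ray $z=Q_k$ from $\pi^{si}(\mu_k)$ onward. Along $T_k$, the payoff $f_k$ falls strictly from $V_k$ to $-\infty$. If $z(\pi)\le Q_k$ and $v=f_k(\pi)>0$, the *exit point* of $\pi$ is the point $\pi^e\in T_k$ with $f_k(\pi^e)=v$.

A point $(p,q)$ of the curve $f_k=v$ has $z\le Q_k$ if and only if $f_k(p,Q_kp)\ge v$, and likewise with strict inequalities. By strict concavity, these points form a closed arc that contains $\pi$ and ends at $\pi^e$. On this arc, $z<Q_k$ except at the endpoints.

### A.2. Proof of Lemma 1

Every equilibrium outcome is admissible, because $\mathbf o$ yields zero and an informative experiment that fails to persuade yields less.

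Fix an admissible profile and an off-path $\pi\in\Pi^\circ$. Say that $\theta$ *gains* if $f_\theta(\pi)>v_\theta$ and *loses* if $f_\theta(\pi)<v_\theta$. Let $I$ be the set of interim beliefs at which $\pi$ is persuasive. Since $v_\theta\ge0$, the set $D_\theta(\pi)$ equals $I$ if $\theta$ gains and is empty otherwise. Similarly, $D^0_\theta(\pi)$ is empty if $\theta$ loses and equals $I$ otherwise. So D1 restricts beliefs only if $I$ is nonempty and some type gains. It then excludes exactly the types who lose.

Suppose that (2) holds. Lower $q$ slightly, so that $k$ still gains and all lower types lose. The new experiment is off path, by admissibility. D1 forces an interim belief of at least $\mu_k$, so $k$ deviates.

Conversely, suppose that (2) has no solution. Attribute each off-path $\pi\in\Pi^\circ$ to the lowest type $k$ who gains, or to type 1 if nobody gains. These beliefs satisfy D1. If somebody gains, the failure of (2) means that $\pi$ is unpersuasive at $\mu_k$. So no deviation to $\pi$ is profitable. A deviation to $\mathbf o$ is unprofitable at every belief, and D1 imposes nothing there. ∎

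### A.3. Proof of Proposition 2

By (1), (A.1), and (A.2),
$$S_p\,\partial_qf-S_q\,\partial_pf=X_pY_q-X_qY_p=-C_gC_b\,\Delta(L),\tag{A.4}$$
where
$$\Delta(L)=(L-a)(L+b)-(e^L-1)(1-e^{-L}).$$
Hence $\partial_\mu MRS=C_gC_b\Delta(L)/(\partial_qf)^2$. The function $\Delta$ is negative on $(0,a]$ and tends to $-\infty$. Moreover,
$$\Delta=(1-e^{-L})\,n-(L+b)\,m,\qquad\Delta'=n-m,\qquad \Delta''=2-e^L-e^{-L}<0.$$

If $L_a=L_b$, then $\Delta=\Delta'=0$ at that point, so $\Delta<0$ elsewhere. If $L_a>L_b$, then $a$ is larger than in the previous case with the same $b$, so $\Delta<0$ everywhere. If $L_a<L_b$, the first identity gives $\Delta(L_a)>0$ and $\Delta(L_b)>0$. By strict concavity, $\Delta$ then has exactly two zeros, is positive exactly between them, and
$$a<\hat L<L_a<L^{si}<L_b<\check L.\tag{A.5}$$

In the last case, $\hat{\mathbf p}(q)=q/[q+e^{-\hat L}(1-q)]$, and similarly for $\check{\mathbf p}$. At any $L>a$, the value of $\Delta$ rises when $a$ falls or $b$ rises. Thus $(\hat L,\check L)$ expands at both ends when $C_g$ rises or $C_b$ falls. This gives the comparative statics.

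We have shown that single-crossing is equivalent to $L_a\ge L_b$, or $a\ge\varphi(-L_b)$. This is the condition $C_g\le\hat K(C_b)$, where $\hat K$ is defined parametrically by
$$C_b=\frac1{\varphi(t)},\qquad \hat K(C_b)=\frac1{\varphi(-t)},\qquad t>0.$$
This function is smooth, and $\hat K(C_b)>C_b$ because $\varphi(t)>\varphi(-t)$. Its derivative $\hat K'=e^{-t}\varphi(t)^2/\varphi(-t)^2$ is positive and tends to $\infty$ as $t\to\infty$, that is, as $C_b\downarrow0$. Finally,
$$\frac{d\ln\hat K'}{dt}=3+\frac{2t}{\varphi(t)}-\frac{2t}{\varphi(-t)}=\frac{t^2+2t\sinh t-6(\cosh t-1)}{\varphi(t)\varphi(-t)}.$$
The numerator equals $\sum_{j\ge2}(4j-6)t^{2j}/(2j)!>0$. Since $C_b$ decreases in $t$, the function $\hat K$ is concave. ∎

### A.4. Proof of Lemma 3

For fixed $p$, the payoff $f_\theta$ rises with positive derivative from $-\infty$ to $p$ as $q$ goes from 0 to $p$. So the level set is a smooth graph over $(v,1)$. By (A.4), along it
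$$\frac{dS}{dp}=-\frac{C_gC_b\,\Delta(L)}{\partial_qf_\theta}.\tag{A.6}$$

We claim that $dL/dp>0$ along the curve wherever $L>a$. Put $r=\ln\frac{1-q}{1-p}=L+\ln z$. Then $\mathrm{KL}(p\|q)=pL-r$ and $\mathrm{KL}(q\|p)=r-qL$, so
$$X=C_g[r-(L-a)p],\quad Y=C_b[(L+b)q-r],\quad p=\frac{1-e^{-r}}{1-e^{-L}},\quad q=\frac{e^r-1}{e^L-1}.\tag{A.7}$$
A locus of constant $L>a$ is parametrized by $r\in(0,L)$. On it, $X$ and $Y$ are strictly convex in $r$ and vanish at $r=0$. Hence $f_\theta$ has positive derivative along the locus wherever $f_\theta\ge0$. As $\partial_qf_\theta>0$, the locus has a larger $dq/dp$ than the indifference curve at any point where they meet. Since $\partial_qL<0$, the claim follows.

Thus, once $L$ exceeds $a$, it keeps increasing. All zeros of $\Delta$ exceed $a$, so each is met at most once. The monotonicity statements now follow from (A.6) and Section A.3.

Finally, along the curve,
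$$p-v=(1-\mu_\theta)(p-q)+\mu_\theta C_g\mathrm{KL}(p\|q)+(1-\mu_\theta)C_b\mathrm{KL}(q\|p).$$
The three terms on the right are nonnegative, so each vanishes as $p\downarrow v$. Therefore $S\to0$, which gives $S>0$ in case (i). ∎

### A.5. Proofs of Lemmas 4 and 5

*Lemma 4.* If $\pi'$ violates (3), then (1) gives $f_i(\pi')<f_i(\pi)\le v_i$ for all $i<k$. Raising its $q$ slightly produces a solution of (2), contrary to Lemma 1.

If $\pi$ is informative and $z(\pi)<Q_k$, then (3) makes $\pi$ a local maximum of $S$ on the indifference curve of $k$. By Lemma 3, this requires $C_g>\hat K(C_b)$ and $L(\pi)=\hat L$. For a shared informative experiment, let $k$ be the highest type who chooses it. The interim belief is below $\mu_k$, so $z(\pi)<Q_k$. ∎

*Lemma 5.* If $\pi'$ violates (3) with $k=N$, raising its $q$ slightly gives an experiment that is persuasive at $\mu_N$, better than $\pi$ for $N$, and worse for all other types. So $\pi$ is not robust. Conversely, suppose that $z(\pi')\le Q_N$, $f_N(\pi')>f_N(\pi)$, and $f_\theta(\pi')\le f_\theta(\pi)$ for some $\theta$. Lower $q$ until $f_N(\pi')=f_N(\pi)$. Now $z(\pi')<Q_N$ and $f_\theta(\pi')<f_\theta(\pi)$, so $S(\pi')>S(\pi)$ and (3) fails.

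Next let all types choose $\pi$, and apply Lemma 1. For $k=1$, (2) has no solution if and only if $f_1(\pi)\ge V_1$. Robustness is necessary by Lemma 4. It also excludes any solution $\pi'$ of (2) with $k\ge2$. Indeed, the affine function $f(\pi',\cdot)-f(\pi,\cdot)$ would be nonpositive at $\mu_1$ and positive at $\mu_k$, and hence positive at $\mu_N$. ∎

### A.6. Proof of Lemma 6

We first describe payoffs on the tangency locus.

**Lemma A.2.** *Let $C_g>\hat K(C_b)$. As $q$ rises from 0 to 1 along $\hat\Pi$, the ratio $z$ rises strictly from $e^{-\hat L}$ to 1, and $X$ and $Y$ rise strictly from 0 to 1. On $\hat\Pi$, we have $Y=\Gamma(X)$ for an increasing convex function $\Gamma$.*

*Proof.* Use (A.7), where $z=e^{r-\hat L}$ and $X=Y=1$ at $r=\hat L$. Since $\Delta(\hat L)=0$ and $m(\hat L)>0$,
$$A:=\frac{\hat L-a}{1-e^{-\hat L}}=\frac{e^{\hat L}-1}{\hat L+b}\in(0,1).$$
Hence $dX/dr=C_g(1-Ae^{-r})>0$ and $dY/dr=C_b(e^r/A-1)>0$. The ratio $dY/dX=C_be^r/(C_gA)$ is increasing. ∎

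We may assume that some point of $\hat\Pi$ is persuasive at $\mu_N$, since otherwise Lemma 6 is vacuous. Then $Q_N>e^{-\hat L}>e^{-L^{si}}$, so $T_N$ is defined. Extend $\Gamma$ by zero to $X\le0$; it remains convex and nondecreasing. Put
$$\Psi=Y-\Gamma(X).$$

*Step 1: robustness is a sign condition on $\Psi$.* Let $\pi\in\hat\Pi$, so that $\Psi(\pi)=0$. At a fixed value of $f_N$, a larger $S$ means a larger $X$ and a smaller $Y$. Therefore,
$$f_N(\pi')=f_N(\pi)\quad\Longrightarrow\quad\Psi(\pi')\text{ has the sign of }S(\pi)-S(\pi').\tag{A.8}$$
Suppose that $\pi$ is persuasive at $\mu_N$, with exit point $\pi^e\in T_N$. By (A.5), $\pi^e\ne\pi$. By Lemma 3(ii), the supremum of $S$ on the arc appearing in (3) is $\max\{S(\pi),S(\pi^e)\}$. By Lemma 5 and (A.8), $\pi$ is robust if and only if $\Psi(\pi^e)\ge0$.

*Step 2: $\Psi$ is concave in $X$ along $T_N$.* On $T_N$ we have $L>L_a$, so $m<0$ and $X$ strictly decreases. By (A.3), $dY/dX$ is a positive constant times $n/m$. This ratio increases along $T_N$, because
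$$\Big(\frac nm\Big)'=\frac{(1-e^{-L})(n-e^Lm)}{m^2},$$
and $n-e^Lm$ is positive at $L_a$ and has derivative $-e^Lm>0$ afterward. Since $dY/dX$ rises as $X$ falls, $Y$ is concave in $X$. So is $\Psi$, as $\Gamma$ is convex.

*Step 3: the cutoff.* The first point of $T_N$ has payoff $V_N\in(0,1)$ and $L=L^{si}\in(\hat L,\check L)$. By Lemma A.2, some point of $\hat\Pi$ gives type $N$ the same payoff. By Lemma 3(ii), that point has a larger $S$. Thus (A.8) gives $\Psi>0$ at the start of $T_N$. At the other end, $\Psi\le Y\to-\infty$. By Step 2, there is a point $\pi^\dagger\in T_N$ such that $\Psi$ is positive before it, zero at it, and negative after it.

Since $f_N$ strictly decreases along $T_N$, Step 1 shows that $\pi$ is robust if and only if $f_N(\pi)\ge f_N(\pi^\dagger)$. By Lemma A.2, this is the condition $q\ge\hat q$, where $\hat q=0$ if $f_N(\pi^\dagger)\le0$, and otherwise $f_N(\hat{\mathbf p}(\hat q),\hat q)=f_N(\pi^\dagger)$. ∎

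### A.7. Proof of Proposition 7

Lemma 4 makes (iii) necessary. Given (iii), all types have positive payoffs by Lemma A.2, so admissibility is equivalent to (i). By Lemmas 5 and 6, the remaining requirements are exactly (ii) and (iv). ∎

### A.8. Proof of Proposition 8

By Lemma 5, the uninformative profile is a D1 outcome if and only if $V_1=0$ and no experiment satisfies
$$z<Q_N,\qquad f_N=0,\qquad X>0>Y.\tag{A.9}$$
Let $\bar z=\inf\{z(\pi):X(\pi)>0>Y(\pi)\}$, which depends only on the costs. By (A.3), $X>0$ requires $z>e^{-L_a}$. On any ray with $z>e^{-a}$, we have $X>0>Y$ for $p$ near 1. Hence $0<\bar z<1$.

If $Q_N\le\bar z$, then (A.9) has no solution. If $Q_N>\bar z$, take an experiment with $z<Q_N$ and $X>0>Y$.

- If $f_N\ge0$, lower $q$ until $f_N=0$. Then $Y$ is still negative, so $X>0$.
- If $f_N<0$, move along the ray toward the origin. By concavity, $X$ stays positive. Near the origin $L<L_a<L_b$, so $f_N>0$ by (A.3). At some intermediate point $f_N=0$, and there $Y<0$.

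In both cases (A.9) has a solution. This proves the first claim, with $\bar\mu=\mathbf Q^{-1}(\bar z)\in(0,\bar\beta)$.

If $V_N=0$, Lemma A.1 gives $V_k=0$ for all $k$. So (2) has no solution, and the uninformative profile is a D1 outcome. Also $Q_N\le e^{-L^{si}}<e^{-\hat L}$, so no point of $\hat\Pi$ is ever persuasive. By Lemma 4, no informative experiment is shared in a D1 equilibrium. By Lemma A.1, a type choosing one alone would earn a negative payoff. ∎

### A.9. Proof of Proposition 9

By Lemma A.1, the types with $V_k=0$ form an initial segment. Below, constraints involving type $k-1$ are omitted when $k=1$.

*Construction.* If $V_k=0$, let $\pi_k^\star=\mathbf o$. If $V_k>0$, let $\pi^\star_k$ be the first point of $T_k$ at which $f_{k-1}\le v^\star_{k-1}$. It exists because $f_{k-1}\to-\infty$ along $T_k$. Set $v^\star_k=f_k(\pi_k^\star)$.

If $V_k>0$, then $v_k^\star>0$. Indeed, either $\pi^\star_k=\pi^{si}(\mu_k)$, or the constraint binds. In the latter case, Lemma 3(i) gives $S(\pi_k^\star)>0$, so $v^\star_k>v^\star_{k-1}\ge0$.

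*Optimality.* If $V_k>0$, we claim that $\pi_k^\star$ is the unique solution of
$$\max_{\pi\in\Pi^\circ} f_k(\pi)\quad\text{subject to}\quad z(\pi)\le Q_k,\quad f_{k-1}(\pi)\le v^\star_{k-1}.\tag{A.10}$$
For $k=1$, this is Lemma A.1. For $k\ge2$, let $\pi$ be feasible with $f_k(\pi)\ge v_k^\star$. By Lemma 3(i), moving to its exit point $\pi^e$ preserves $f_k$ and strictly lowers $f_{k-1}$, unless $\pi^e=\pi$. So $\pi^e$ is a feasible point of $T_k$ with payoff at least $v_k^\star$, which forces $\pi^e=\pi_k^\star$. If $\pi\ne\pi^e$, the constraint on $f_{k-1}$ is slack at $\pi_k^\star$. Then $\pi^\star_k=\pi^{si}(\mu_k)$, and uniqueness in Lemma A.1 gives a contradiction. This proves the claim, and with it (iii).

*Sufficiency.* For $k\ge2$, the affine function $f(\pi^\star_k,\cdot)-f(\pi^\star_{k-1},\cdot)$ is nonpositive at $\mu_{k-1}$ by construction. It is nonnegative at $\mu_k$, because $\pi^\star_{k-1}$ is either $\mathbf o$ or feasible in (A.10). It is therefore nonpositive for $\mu\le\mu_{k-1}$ and nonnegative for $\mu\ge\mu_k$. Summing over consecutive types gives $f_i(\pi^\star_j)\le v_i^\star$ for all $i,j$.

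The informative experiments lie on distinct rays, and each is persuasive at the prior of the type who chooses it. So the profile is admissible. By (A.10), or because $V_k=0$, (2) has no solution. Lemma 1 shows that the profile is a D1 outcome.

*Necessity.* Let $(\pi_k)$ be a D1 outcome. By Lemma 4, no informative experiment is shared, so each $\pi_k$ is $\mathbf o$ or persuasive at $\mu_k$. Suppose that $\pi_i=\pi^\star_i$ for all $i<k$. If $V_k=0$, then $\pi_k=\mathbf o$ by Lemma A.1. If $V_k>0$, then $v_k\ge v_k^\star>0$, since otherwise $\pi_k^\star$ would solve (2). So $\pi_k$ is informative and feasible in (A.10), and hence $\pi_k=\pi^\star_k$.

*Comparison.* In any separating equilibrium, $\pi_k$ is again $\mathbf o$ or persuasive at $\mu_k$, and $f_{k-1}(\pi_k)\le v_{k-1}$. Induction using (A.10) and Lemma A.1 gives $v_k\le v^\star_k$. ∎

### A.10. Proof of Proposition 10

Under single-crossing, either $\pi^\star_\theta=\mathbf o=\pi^{si}(\mu_\theta)$, or $\pi_\theta^\star\in T_\theta$. Informativeness strictly increases along $T_\theta$, which starts at $\pi^{si}(\mu_\theta)$.

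Now let $C_g>\hat K(C_b)$. By Lemma A.2, condition (i) of Proposition 7 is an upper bound on $q$ along $\hat\Pi$, while (ii) and (iv) are lower bounds. A nonempty solution set is thus an interval whose last point has $z=Q_0$. In that case $Q_0>e^{-\hat L}>e^{-L^{si}}$. By Lemma A.1, $\pi^{si}(\mu_0)$ lies on the same ray, and it lies strictly farther along because $L^{si}>\hat L$. ∎

### A.11. Proof of Proposition 11

By Lemma 4, shared experiments lie in $\hat\Pi\cup\{\mathbf o\}$. By Lemma A.2, all types rank this set in the same strict order. So at most one experiment $\pi$ is shared.

Suppose that $i<j<k$ and $\pi_i=\pi_k=\pi\ne\pi_j$. The affine function $f(\pi_j,\cdot)-f(\pi,\cdot)$ is nonpositive at $\mu_i$ and $\mu_k$ and nonnegative at $\mu_j$, so it vanishes identically. If $\pi_j$ is informative, then $z(\pi_j)\le Q_j<Q_k$, because only $j$ chooses it. Lemma 4, applied to type $k$, then puts it in $\hat\Pi$. Thus $\pi_j$ and $\pi$ are distinct members of $\hat\Pi\cup\{\mathbf o\}$ with equal payoffs, a contradiction. ∎

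### A.12. Proof of Proposition 12

Let $\pi=(\hat{\mathbf p}(q^\circ),q^\circ)$ be the point of $\hat\Pi$ with $z=Q_N$, and let $\pi^e\in T_N$ be its exit point. We claim that $S(\pi^e)<S(\pi)$. Otherwise, $X(\pi^e)\ge X(\pi)$ and $Y(\pi^e)\le Y(\pi)$. By (A.7),
$$X=C_g[a+\ln z+(L-a)(1-p)],\qquad Y=C_b[b-\ln z-(L+b)(1-q)].$$
The two points have the same $z$. So the positive quantities $(L-a)(1-p)$ and $(L+b)(1-q)$ are both weakly larger at $\pi^e$. By (A.2), their product is
$$\frac{(1-z)^2}{z}\left[1+\frac{\Delta(L)}{(e^L-1)(1-e^{-L})}\right].$$
Since $\Delta=0$ at $\pi$, we obtain $\Delta\ge0$ at $\pi^e$. Hence $\hat L<L(\pi^e)\le\check L$, and Lemma 3(ii) gives $S(\pi^e)<S(\pi)$, a contradiction.

By (A.8), $\Psi(\pi^e)>0$. So $f_N(\pi)>f_N(\pi^\dagger)$, and $q^\circ>\hat q$. As $\mu_0\uparrow\mu_N$, the upper bound on $q$ in Proposition 7(i) tends to $q^\circ$, while $\hat q$ stays fixed. Condition (ii) holds throughout $\hat\Pi$ because $V_1=0$. A nondegenerate interval therefore satisfies all four conditions. ∎
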